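# On Near-Optimal Approximate Queries with Exponentially Many Proxies Built from Independent Additive Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries over ML predictions become affordable when a cheap proxy stands in for an expensive oracle. If every subnetwork of the oracle can serve as a proxy, there are exponentially many proxies, and the best choice depends on what has already been observed. We study this problem when the oracle distance is a sum of $K$ independent components with known laws and arbitrary costs.

Our main result is a simulation theorem. Suppose each component takes at most $s$ values. For every large $L$, the components can be grouped into $L^{O(s)}$ bundles, regardless of $K$, so that every adaptive plan can be imitated by one that evaluates only whole bundles. The imitation never costs more. For every radius with neighbor probability $\phi$, it disagrees with the true label with probability at most $\phi/L+2^{-L}$. For Gaussian components we give an exact imitation at $1+\epsilon$ times the cost.

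For queries with enough expected neighbors, we obtain an algorithm within $\epsilon$ in precision and recall of every adaptive strategy with the same budget. For fixed $\epsilon$ and any selectivity, it takes quasi-polynomial time for bounded $s$ and polynomial time for Gaussians. At constant selectivity it takes polynomial time for all finite laws. A corollary is an additive approximation scheme for the best budgeted decision tree of a halfspace under a product distribution.

## 1 Introduction

A similarity query over ML predictions asks for the objects, such as images or patient records, that an accurate model places near a query object. Running that model, the *oracle*, on a whole database is usually too expensive. Systems therefore run a cheap *proxy* and promise only a target precision or recall [1–5].

Ding, Amer-Yahia and Lakshmanan [1] showed how to use a single proxy optimally when no oracle call is made. Their Proxy Quality assumption says that the residual between oracle and proxy distances is independent noise with a known law. The best answer is then a prefix of the proxy ranking. They leave open the case of many proxies with different costs, obtained from subnetworks of one large model, and note that its search space is exponential.

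We address this question for models whose distance is a sum of $K$ components. Every subset of components is a proxy, and we require Proxy Quality of all $2^K$ of them. There are three challenges. (1) The best component to evaluate next depends on the values seen so far. (2) The radius is sharp, while components may have any sign and scale. (3) Neighbors are often rare, so errors must be small *relative to* the probability of being a neighbor.

For one object and Boolean components, this is the problem of evaluating a halfspace with priced inputs. Without error, a 3-approximation is known [8]. With error $\epsilon$ and uniform inputs, Blanc, Lange and Tan [10] achieve error $O(\epsilon)$ at $O(\sqrt K/\epsilon^2)$ times the optimal cost. Approximation schemes for related adaptive problems use a monotone state and relax the threshold [12–14].

We show that the exponential search space is almost entirely redundant. Our contributions are as follows.

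- For discrete components, one partition into few bundles serves all plans, radii and budgets, at no extra cost and with small relative error (Theorem 1, §4.1).
- For Gaussian components and fixed $\epsilon$, polynomially many subnetworks serve all plans with no error, at $1+\epsilon$ times the cost (Theorem 2, §4.2).
- Algorithm MPQ matches every adaptive strategy up to $\epsilon$ in precision and recall, with the same budget and failure probability $\delta$. It requires $\Omega(\epsilon^{-8}\log(1/\delta))$ expected neighbors (Theorem 3, §4.3).
- For a halfspace over independent Boolean inputs, a decision tree within $\epsilon$ of the least error for a given budget can be found in time $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial (Corollary 1, §4.4). To our knowledge, this is the first such scheme for general costs and biases.

All results assume independent components with known laws. The exponents are large, and we report no experiments.

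## 2 Problem Studied

### 2.1 Use Cases

**Example 1 (Attribute search).** The distance of an image to a query is a weighted count of mismatched attributes. Each attribute has its own detector, and detectors differ in running time.

**Example 2 (Clinical scores).** The distance between two patients is a sum of graded findings. Some are read from a chart, and others require a specialist.

### 2.2 Query

We use the queries of [1]. Given a dataset $D$ of $n$ objects, a query object and a radius $r$, the *neighbors* are $NN=\{x\in D: dist^O(x)\le r\}$, where $dist^O$ is the oracle distance. An answer $Ans$ has precision $|Ans\cap NN|/|Ans|$ and recall $|Ans\cap NN|/|NN|$, with $0/0=1$. A Precision-Target (PT) query bounds precision from below and maximizes recall. A Recall-Target (RT) query does the reverse. The maximized measure is the *complementary rate* (CR).

A base proxy distance $dist^P(x)$, possibly constant, is available for free.

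**Assumption (Independent Components).** For every $x\in D$,
$$dist^O(x)=dist^P(x)-\sum_{k=1}^K Z_k(x).$$
Given the base distances, the $Z_k(x)$ are independent, and $Z_k(x)$ has a known law that depends only on $k$. Evaluating $Z_k(x)$ costs $c_k>0$.

A *subnetwork* is a set $U\subseteq[K]$, and costs $c(U)=\sum_{k\in U}c_k$. Its residual is independent of everything it has computed, so it satisfies Proxy Quality. Conversely, requiring this of each $U=[K]\setminus\{k\}$ forces the components of an object to be independent.

We write
$$S=\sum_k Z_k,\qquad \phi(t)=\Pr[S\ge t],\qquad t_x=dist^P(x)-r.$$
Object $x$ is a neighbor exactly when its sum is at least $t_x$. The expected number of neighbors is $\mu=\sum_x\phi(t_x)$, and the *selectivity* is $\mu/n$.

A *strategy* evaluates components of objects in any adaptive, randomized order and then returns an answer. Given a budget $B>0$, a pair $(\gamma_p,\gamma_r)$ is *attainable* if some strategy always spends at most $B$ and, with probability at least $1/2$, reaches both precision $\gamma_p$ and recall $\gamma_r$.

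**Problem 1.** Given an attainable pair, spend at most $B$ and reach precision $\gamma_p-\epsilon$ and recall $\gamma_r-\epsilon$ with probability at least $1-\delta$.

## 3 Approach Overview

We treat two kinds of input, both with rational parameters.

**Discrete components.** Each law is a list of at most $s$ values with their probabilities.

**Gaussian components.** Each law is normal, as in the residual model that algorithm PQE fits [1]. Here we count sampling and arithmetic on observed values as unit operations.

A *plan* handles one object. It requests components one at a time, and then accepts or rejects the object.

**Example 3.** Let $Z_1,Z_2,Z_3$ be unit-cost bits with means $0.5$, $0.1$ and $0.9$, and let $t=2$. Requesting $Z_1$ and then the bit likely to agree with it determines the label at expected cost $2.1$. Every fixed order costs at least $2.5$.

A *menu* is a family $\mathcal M$ of subnetworks that contains $\varnothing$. A plan *follows* $\mathcal M$ if it evaluates components in batches, moving from one member of $\mathcal M$ to a larger one. The best such plan can be approximated in time polynomial in $|\mathcal M|$. To show that a small menu suffices, we run an arbitrary plan on a fictitious object that tracks the real one.

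**Definition 1 (Simulator).** A simulator for $\mathcal M$ receives the requests of a plan. On request $k$, it may enlarge the set $W$ of truly evaluated components to another member of $\mathcal M$. It then answers with a value $Z'_k$, using what it has seen and private randomness. For every plan, the answers must extend to a vector $Z'$ such that the run and $Z'$ have the same joint law as an honest run and $Z$.

We write $A$ for the set requested so far and $S'=\sum_kZ'_k$. A plan on top of a simulator is a plan that follows $\mathcal M$. It loses little if $c(W)$ is not much above $c(A)$ and $S,S'$ are rarely on different sides of $t$.

Our simulators write the real components onto a few Poisson and Brownian *tapes*, and read the fictitious components off the same tapes. Keeping the writer ahead of the reader is then a deterministic covering problem.

| Components | Selectivity | Time for fixed $\epsilon$ |
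|---|---|---|
| Discrete, bounded $s$ | any | quasi-polynomial |
| Discrete, any $s$ | constant | polynomial |
| Gaussian | any | polynomial |

*Table 1: Running time of MPQ, given enough expected neighbors.*

## 4 Formal Analysis and Algorithms

Proofs not given here appear in the Appendix.

### 4.1 Discrete Components

Fix a large integer $L$ and put
$$H=L^{24},\qquad J=3H,\qquad \beta=L^{-26},\qquad \omega=e^{-L}.$$
A quantity is *negligible* if it is at most $L^{O(1)}e^{-L}$. We write $x\gtrsim y$ if $x$ is at least $(1-O(L^{-2}))y$ minus a negligible quantity. All hidden constants are absolute.

#### 4.1.1 Scale and Rounding

Shifting components and rescaling them by a common factor only changes $t$. Shift each component so that $0$ is both one of its values and a median. Let
$$h(\sigma)=\sum_k\mathbb E\min(1,Z_k^2/\sigma^2).$$
Start with $\sigma$ so small that distinct values of $S$ are more than $4L^8\sigma$ apart, and double it until $h(\sigma)\le H$. Rescale so that $\sigma=1$.

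**Lemma 1 (Shifting the Threshold).** *Every $t$ can be replaced, without changing the event $\{S\ge t\}$, by one for which $\phi(t+4L^8)\gtrsim\phi(t)$.*

Component $k$ *jumps* if $|Z_k|>1$. Keeping this event fixed, shift $Z_k$ once more so that its mean given no jump is zero. Its values without a jump now lie in $[-2,2]$. Define
$$\nu_k(\cdot)=\Pr[k\text{ jumps},\,Z_k\in\cdot\,],\qquad p_k=\nu_k(\mathbb R),\qquad v_k=\mathbb E[Z_k^2;\text{no jump}].$$
Then $\sum_kp_k\le H$ and $\sum_kv_k\le H$. By Chernoff's bound, more than $J$ jumps occur with negligible probability.

We round jumps to a grid that follows their upper tail, ignoring the $J$ largest contributors. Let
$$R(z)=\min_{|E|\le J}\ \sum_{k\notin E}\nu_k([z,\infty)).$$
An *atom* is a possible value of a jump. Let $z_1$ be the largest atom. Let $z_{i+1}$ be the largest atom $z$ with $R(z)>(1+\beta)R(z_i)+\omega$, or the smallest atom if there is none. Stop at the smallest atom. Since $R\le H$, the grid has $m=O(L^{27})$ points. Write $\lfloor z\rfloor$ for the largest grid point at most $z$.

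If the open cell $(z_{i+1},z_i)$ contains atoms, let $z$ be the smallest of them and let $E_i$ attain the minimum in $R(z)$. Then
$$\sum_{k\notin E_i}\nu_k\big((z_{i+1},z_i)\big)\le R(z)-R(z_i)\le\beta R(z_i)+\omega. \tag{1}$$

Call $k$ *exact* if $p_k>\beta$ or $k$ lies in some $E_i$. Let $Q$ be the set of other components, and put
$$p_{k,i}=\nu_k\{z:\lfloor z\rfloor=z_i\},\qquad \bar p_i=\sum_{k\in Q}p_{k,i}.$$
Index $i$ is *thick* if $\bar p_i\ge\omega$, and *thin* otherwise. While some $k\in Q$ and some thick $i$ satisfy $p_{k,i}>\beta\bar p_i/J$, make $k$ exact and update $Q$ and the $\bar p_i$. Each such step multiplies a thick $\bar p_i$ by at most $1-\beta/J$. So we end with $L^{O(1)}$ exact components, and with
$$p_{k,i}\le\beta\bar p_i/J\qquad\text{for all }k\in Q\text{ and thick }i. \tag{2}$$

**Lemma 2 (Rounding Jumps).** *Let $\tilde S$ be $S$ with each jump $z$ of a component in $Q$ replaced by $\lfloor z\rfloor$. For all $t$, $\Pr[\tilde S\ge t]\gtrsim\phi(t+2L)$.*

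#### 4.1.2 Bundles

**Lemma 3 (Online Covering).** *Let items have costs $c_k$ and vectors $y_k\in\mathbb R_{\ge0}^d$, each with at most $s$ nonzero coordinates, such that $\sum_ky_k\le1$ in every coordinate. The items can be partitioned into $(2d/\beta)^{O(s)}$ bundles with the following property. As a set $A$ grows, one can maintain online a growing union of bundles $W$ with $c(W)\le c(A)$ and $y(W)\ge y(A)-\beta$ in every coordinate.*

*Proof.* Call $\|y_k\|_1$ the mass of $k$. The total mass is at most $d$. Items of mass zero form one bundle that is never bought. The *direction* of any other item is $y_k/\|y_k\|_1$, rounded down to multiples of $\tau=\beta/(2d)$. There are at most $\Theta=(d(1+1/\tau))^s$ directions. Let $\eta=\beta/(4\Theta)$.

An item of mass above $\eta$ is its own bundle and is bought when requested. Within each direction, sort the remaining items by increasing cost per unit mass. Cut this list into consecutive bundles of mass in $[\eta,2\eta]$, where the last may be lighter. There are at most $d/\eta+\Theta+1$ bundles in all.

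From each list, own the longest prefix of bundles whose mass is at most the mass requested from that list. This prefix has the lowest prices, so it costs no more than the requested items. Its mass is short by at most $2\eta$. The deficit in any coordinate is therefore at most $2\eta\Theta+\tau d=\beta$. ∎

Give $k\in Q$ the coordinates $p_{k,i}/\bar p_i$ for thick $i$, and one more coordinate $v_k/H$. At most $\min(s,m+1)$ of these are nonzero. Our partition consists of the bundles of Lemma 3 and one singleton for each exact component.

#### 4.1.3 Simulation

**Theorem 1.** *There is an absolute constant $L_0$ such that the following holds for all $L\ge L_0$ and all independent components with at most $s$ values each. In time polynomial in the input and $L$, one can partition the components into $L^{O(\min(s,L^{27}))}$ bundles. The unions of bundles form a menu with a simulator such that:*

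*(a) $c(W)\le c(A)$ at all times;*

*(b) for every plan and every $t$,*
$$\Pr[\text{exactly one of }S,S'\text{ is at least }t]\le\phi(t)/L+2^{-L}.$$

*Proof.* We use the partition above, whose construction takes polynomial time. The simulator appears only in the analysis and need not be efficient.

**Tapes.** Take independent unit-rate Poisson processes, one for each grid point, and an independent standard Brownian motion $\Gamma$. A *party* has one head on each of these tapes. It draws a component $k\in Q$ as follows. For $i=1,\dots,m$, it advances on tape $i$ by
$$\lambda_{k,i}=\ln\frac{1-\sum_{j<i}p_{k,j}}{1-\sum_{j\le i}p_{k,j}},$$
unless it meets a point. If it meets one on tape $i$, it stops there and the draw ends. This has probability $p_{k,i}$. The value is then sampled from $\nu_k$ conditioned on $\lfloor z\rfloor=z_i$.

If the party meets no point, it uses Skorokhod's embedding [19]. The law of $Z_k$ given no jump is a mixture of mean-zero laws on at most two points of $[-2,2]$. The party samples one of these laws and advances on $\Gamma$ until the increment hits one of its points. That increment is the value.

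By the strong Markov property, a draw from fresh tape has the law of $Z_k$ and leaves the tape ahead fresh. Since $p_k\le\beta$,
$$p_{k,i}\le\lambda_{k,i}\le(1+2\beta)p_{k,i}. \tag{3}$$

**Coupling.** Exact components are drawn independently of the tapes, with $Z'_k=Z_k$, and join $W$ when requested. For the other components, a *reader* draws $Z'$ and a *writer* draws $Z$ from the same tapes. The reader starts at $0$ on every tape. The writer starts at $4\beta\bar p_i$ on a thick tape, at $2\bar p_i$ on a thin tape, and at $3L^{13}$ on $\Gamma$.

On a request $k\in Q$, Lemma 3 names the bundles to add to $W$. The writer draws their components, and then the reader draws $Z'_k$. If a head of the reader overtakes that of the writer, it drags the writer's head along. When the plan stops, we continue in thought as if it requested everything else. Finally the writer draws all components it has not yet drawn.

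The reader never depends on the writer, so the run and $Z'$ have the honest law. Every decision depends only on tape behind the writer's heads. Hence, given the past, each draw of the writer has the law of $Z_k$.

The same joint law therefore arises in a second way. Evaluate the true $Z_k$, and then sample the tape consumed by the writer conditionally on that value. Sample the initial and the dragged stretches privately. This procedure is a simulator, and (a) follows from Lemma 3.

**A good event.** Let $\tau_k$ be the Brownian time used by a draw of $k$. It has mean $v_k$. The expected exit time from a subinterval of $[-2,2]$ is at most $4$ from any starting point. Kac's moment formula [20] thus gives $\mathbb E\tau_k^j\le j!\,4^{j-1}v_k$. Summing the exponential series,
$$\mathbb Ee^{\vartheta(\tau_k-v_k)}\le e^{8\vartheta^2v_k}\qquad\text{for }|\vartheta|\le1/8.$$
Take $\vartheta=\pm L^{-12}$ and apply the maximal inequality for nonnegative supermartingales. The running sum of $\tau_k-v_k$ for one party leaves $[-L^{13},L^{13}]$ with probability at most $2e^{8-L}$.

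Put $\bar v=\sum_{k\in Q}v_k$. Except with negligible probability, all of the following hold:

- each party has at most $J$ jumps;
- each party's running sum of $\tau_k-v_k$ stays in $[-L^{13},L^{13}]$;
- no thin tape has a point in $[0,4\bar p_i]$;
- $\Gamma$ varies by at most $L^8/2$ within time $4L^{13}$ of $0$, and likewise of $\bar v$.

On this event no head is dragged. Write $p_i(A)=\sum_{k\in A\cap Q}p_{k,i}$. On a thick tape, (3) puts the reader at most at $p_i(A)+2\beta\bar p_i$. A draw without a jump consumes all of $\lambda_{k,i}$. So by (2) and Lemma 3, the writer is at least at
$$4\beta\bar p_i+p_i(W)-\beta\bar p_i\ \ge\ p_i(A)+2\beta\bar p_i.$$
On a thin tape the reader never reaches the writer's start. On $\Gamma$ the writer leads by at least $3L^{13}-2L^{13}-\beta H>0$.

**Comparing the sums.** On the good event, both parties traverse all of the *core* $[4\beta\bar p_i,(1-\beta)\bar p_i]$ of a thick tape. Both stay inside its *hull* $[0,(1+6\beta)\bar p_i]$. Every point that a party traverses is one of its jumps. Both total Brownian increments are within $L^8$ of $\Gamma(\bar v)$.

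If $z_i>0$, let $n_i^-$ and $n_i^+$ count the points in the core and in the hull, respectively. If $z_i\le0$, swap the two. Define
$$\Sigma^\pm=\sum_{k\text{ exact}}Z_k+\Gamma(\bar v)+\sum_{i\text{ thick}}z_in_i^\pm.$$
On the good event, $\min(S,S')\ge\Sigma^--L^8$ and $\tilde S\le\Sigma^++L^8$.

Each of $n^-$ and $n^+$ is a vector of independent Poisson variables, independent of the other terms. Their means agree up to factors $1\pm O(\beta)$ and sum to at most $2H$. On vectors with total at most $6H$, the two mass functions therefore agree up to a factor $e^{\pm O(\beta H)}=1\pm O(L^{-2})$. Larger totals have negligible probability. Choosing $t$ as in Lemma 1 and using Lemma 2,
$$\begin{aligned}
\Pr[S\ge t,\ S'\ge t]&\gtrsim\Pr[\Sigma^-\ge t+L^8]\gtrsim\Pr[\Sigma^+\ge t+L^8]\\
&\gtrsim\Pr[\tilde S\ge t+2L^8]\gtrsim\phi(t+4L^8)\gtrsim\phi(t).
\end{aligned}$$
Since $S$ and $S'$ have the same law, the probability in (b) equals $2(\phi(t)-\Pr[S\ge t,S'\ge t])$. For large $L$ this is at most $\phi(t)/L+2^{-L}$. ∎

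### 4.2 Gaussian Components

Gaussian components need only the Brownian tape. With a single coordinate, the covering problem can be solved without any deficit. Here $v_k$ is the variance of $Z_k$.

**Lemma 4 (Exact Covering).** *For $0<\epsilon\le1/2$ there is a menu of size*
$$2^{O(\epsilon^{-1}\log^2(1/\epsilon))}\cdot\log\big(2c([K])/\min_kc_k\big),$$
*computable in time polynomial in this bound and the input, with the following property. As $A$ grows, one can maintain online a growing member $W$ with $v(W)\ge v(A)$ and $c(W)\le(1+\epsilon)c(A)$.*

**Theorem 2.** *For independent Gaussian components, the menu of Lemma 4 has a simulator with $S'=S$ and with $c(W)\le(1+\epsilon)c(A)$ at all times.*

*Proof.* Center the components. Let the reader and the writer both start at time $0$ on $\Gamma$, and draw component $k$ as the increment over the next $v_k$ units of time. By Lemma 4 the reader never overtakes the writer. As in Theorem 1, this defines a simulator. Both parties finish at time $\sum_kv_k$, so $S=S'$. ∎

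### 4.3 Algorithm MPQ

#### 4.3.1 Prices

Fix $a,b,\kappa\ge0$ with $a+b\le1$. Accepting a neighbor earns $a$, accepting a non-neighbor earns $-b$, and rejecting earns $0$. The *gain* is these earnings minus $\kappa$ times the cost. Let $V(t)$ be the best expected gain of a plan at threshold $t$. Let $V_{\mathcal M}(t)$ be the best among plans that follow $\mathcal M$. Both lie in $[0,\phi(t)]$.

**Lemma 5 (Solving a Menu).** *In time polynomial in the input, $|\mathcal M|$ and $1/\xi$, one can compute a plan with expected gain at least $V_{\mathcal M}(t)-\xi$, and an estimate of $\phi(t)$ within $\xi$.*

Let $1/\epsilon\ge2$ be an integer and put $\zeta=\epsilon^2/100$. Using Lemma 5, compute a number $N\in[\mu,\mu+1]$. Set
$$T=\gamma_r(1-\zeta)N,\qquad F=T(1-\gamma_p)/\gamma_p.$$
These are our targets for true and false positives. The next lemma says that coordinating across objects gains almost nothing.

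**Lemma 6 (Attainable Targets).** *If $(\gamma_p,\gamma_r)$ is attainable and $\mu\ge\zeta^{-4}$, then for all $a,b,\kappa$ as above,*
$$\sum_xV(t_x)\ge aT-bF-\kappa B-\zeta N. \tag{4}$$

For discrete components, take the menu of Theorem 1 with
$$L=\max\{L_0,\ 1/\zeta,\ \lceil\log_2(n/(\zeta N))\rceil\}.$$
Simulating an optimal plan then loses at most $\zeta\phi(t)+\zeta N/n$ in gain.

For Gaussian components, take the menu of Theorem 2 with parameter $\zeta$. An optimal plan has nonnegative gain, so $\kappa$ times its expected cost is at most $\phi(t)$. Simulating it loses at most $\zeta\phi(t)$. In both cases,
$$\sum_xV_{\mathcal M}(t_x)\ge\sum_xV(t_x)-2\zeta N. \tag{5}$$

#### 4.3.2 The Algorithm

For a choice $\pi$ of one plan per object, let $\mathrm{TP}$, $\mathrm{FP}$ and $\mathrm{cost}$ be the expected totals of true positives, false positives and cost. Define
$$u(\pi)=\left(\frac{\mathrm{TP}-T}{N},\ \frac{\gamma_p(F-\mathrm{FP})}{N},\ 1-\frac{\mathrm{cost}}{B}\right).$$
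Each coordinate is at most $1$.

> **Algorithm 1: MPQ (Multi-Proxy Query)**
>
> 1. For each $w\in\{\zeta,2\zeta,\dots,1/2\}^3$, put $a=w_1$, $b=\gamma_pw_2$ and $\kappa=w_3N/B$. Compute plans $\pi_w$ by Lemma 5 with $\xi=\zeta N/n$. Cap them, so that they reject an object rather than spend more than $1/(\zeta\kappa)$ on it.
> 2. By sampling from the known laws, estimate all coordinates of all $u(\pi_w)$ within $\zeta$, with failure probability $\delta/2$.
> 3. By linear programming, find a distribution over $w$ under which every estimated coordinate has mean at least $-17\zeta$. If there is none, report "unattainable".
> 4. Treat objects independently. With probability $19\zeta$, reject the object. Otherwise draw $w$ and run $\pi_w$. Halt before exceeding $B$, and return the accepted objects.

Steps 1–3 evaluate no component of any real object. The quantities sampled in step 2 are bounded by $\mathrm{poly}(n/\zeta)$, so $\mathrm{poly}(n/\zeta)\log(1/\delta)$ samples suffice.

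#### 4.3.3 MPQ Optimality

**Lemma 7 (Mixing).** *Suppose (5) holds and the estimates in step 2 are correct. If (4) holds, then step 3 succeeds. Whenever step 3 succeeds, step 4 without its halting rule has*
$$\mathrm{TP}\ge T-37\zeta N,\qquad\mathrm{FP}\le F+18\zeta N/\gamma_p,\qquad\mathrm{cost}\le(1-\zeta)B,$$
*and spends at most $B/(\zeta^2N)$ on each object.*

*Proof.* Before capping, $\pi_w$ has total expected gain at least $-\zeta N$ and earnings at most $N/2$. So $\kappa\cdot\mathrm{cost}\le N$. By Markov's inequality, the cap affects at most $\zeta N$ objects in expectation, and each loses at most $1$. By (5), the capped gain is at least $\sum_xV(t_x)-4\zeta N$. Together with (4), this says $\langle w,u(\pi_w)\rangle\ge-5\zeta$.

Take any $w^*\ge0$ with $\|w^*\|_1=1/2$, and round it up to a grid vector $w$. Since the coordinates of $u$ are at most $1$, we get $\langle w^*,u(\pi_w)\rangle\ge-8\zeta$. By the minimax theorem, some mixture has all coordinates at least $-16\zeta$. So step 3 succeeds.

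Any mixture found in step 3 has true coordinates at least $-18\zeta$. Rejecting with probability $19\zeta$ gives the three bounds. The last claim follows from $\kappa\ge\zeta N/B$. ∎

**Theorem 3.** *Assume Independent Components, $\gamma_p>0$, $\gamma_r\ge\epsilon$ and $\mu\ge3\zeta^{-4}\ln(16/\delta)$. MPQ never spends more than $B$. With probability at least $1-\delta$, it either returns an answer with precision at least $\gamma_p-\epsilon$ and recall at least $\gamma_r-\epsilon$, or correctly reports that $(\gamma_p,\gamma_r)$ is unattainable.*

*Let $\ell=1/\epsilon+\log(n/\mu)$. The running time is a polynomial in the input size and $\log(1/\delta)$, multiplied by*

- *$2^{\ell^{O(s)}}$ for components with at most $s$ values;*
- *$2^{2^{\mathrm{poly}(\ell)}}$ for arbitrary discrete components;*
- *$2^{\mathrm{poly}(1/\epsilon)}$ for Gaussian components.*

*Proof.* The time bounds follow from Lemma 5 and the menu sizes. Assume the estimates are correct. By Lemmas 6 and 7, a report of "unattainable" is then true.

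Otherwise we use Chernoff's bound. A sum of independent $[0,1]$ variables with mean at most $M$ deviates from its mean by more than $\zeta M$ with probability at most $2e^{-\zeta^2M/3}$. We apply it to four sums:

- $|NN|$, with $M=N$;
- the true positives, with $M=N$;
- the false positives, with $M=2N/\gamma_p$;
- the cost in units of $B/(\zeta^2N)$, with $M=\zeta^2N$.

All four bounds hold with probability at least $1-\delta/2$. Put $\Delta=38\zeta N$. Then the halting rule is not triggered, and $|NN|\le(1+\zeta)N$. There are at least $T-\Delta$ true positives and at most $F+\Delta/\gamma_p$ false positives. So recall is at least $\gamma_r-40\zeta$, and precision is at least
$$\gamma_p\,\frac{T-\Delta}{T+\Delta}\ \ge\ \gamma_p-\frac{2\Delta}{T}\ \ge\ \gamma_p-\epsilon.\qquad∎$$

**PT and RT queries.** Given a target $\gamma\le1-\epsilon$, run steps 1–3 with main target $\gamma+\epsilon$ and each CR in $\{\epsilon,2\epsilon,\dots,1\}$. Use failure probability $\epsilon\delta/2$ in step 2. Run step 4 for the largest CR that succeeds. If none does, return $\varnothing$ for PT and $D$ for RT. With probability at least $1-\delta$, the answer meets the target $\gamma$, and its CR is within $2\epsilon$ of the best attainable at target $\gamma+\epsilon$.

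### 4.4 A Single Threshold Function

**Corollary 1.** *Let $f$ be a halfspace over independent Boolean inputs with arbitrary biases and costs, and let $B>0$. In time $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial, one can find a plan of cost at most $B$ whose probability of misjudging $f$ is within $\epsilon$ of the least possible at that cost. For worst-case cost the algorithm is deterministic. For expected cost it is randomized and succeeds with high probability.*

*Proof.* Here $s=2$. Put $\zeta=\epsilon/100$ and $L=\max(L_0,1/\zeta)$.

For worst-case cost, keep the members of the menu that cost at most $B$. By Theorem 1(a), the simulator of any plan within budget stays among them. Apply Lemma 5 with $a=b=1/2$, $\kappa=0$ and $\xi=\zeta$. The expected gain equals $(\phi(t)-\text{error})/2$, so the error exceeds the optimum by at most $6\zeta$.

For expected cost, run steps 1–3 with $n=N=\gamma_p=1$ for all multiples $T,F$ of $\zeta$ in $[0,1]$. Inequality (5) holds, and the proof of Lemma 7 applies unchanged. Inequality (4) holds when $T$ and $F$ are the true and false positive probabilities of an optimal plan, rounded down and up respectively. Choose the successful pair with the largest $T-F$, and use step 4 without halting. By Lemma 7, the excess error is at most $57\zeta$. ∎

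Some slack in the error is needed to approximate the optimal cost. Given a Partition instance $w_1,\dots,w_K$, let $Z_k=\pm w_k$ be uniform. Add a component that equals $0$ or $-1-\sum_kw_k$ with equal probability, and take $t=0$. Error $1/4$ is achievable at cost zero exactly when no partition exists. So the least cost at a prescribed error is NP-hard to approximate within any factor.

## 5 Related Work

**Queries with proxies.** SUPG [2], BARGAIN [3], ACTIS [4] and CascadeFilter [5] tune proxy thresholds from oracle samples, and task cascades [6] chain several cheap stages. Their guarantees concern validity and need no model of the proxy. Joglekar et al. [7] optimize calls to one expensive predicate given group selectivities. The closest work is that of Ding et al. [1], whose queries and noise assumption we adopt. None of these compares with all adaptive uses of exponentially many proxies.

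**Evaluating threshold functions.** For exact evaluation, Fiat and Pechyony [11] treat uniform inputs with unit costs. Deshpande, Hellerstein and Kletenik [8] give a 3-approximation in general, and Ghuge, Gupta and Nagarajan [9] give a constant factor with a fixed order. We do not improve these zero-error results. The model with error is that of [10], whose algorithm applies to all Boolean functions on uniform inputs. For halfspaces and fixed $\epsilon$, Corollary 1 removes its loss in cost.

**Adaptive approximation schemes.** Block-adaptive policies are due to Bhalgat, Goel and Khanna [12]. Li and Yuan [13] combine them with Poisson approximation, and Fu, Li and Xu [14] extend them to dynamic programs with a monotone state. Batching items with similar signatures comes from this work. In our setting the state moves in both directions, the threshold is not relaxed, and the error is relative.

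**Techniques.** The split into Gaussian and Poisson parts goes back to Kolmogorov [17], and the Poisson tapes are random time changes [18]. Removing dominant components resembles Servedio's critical index [15]. Lemma 1 is a local tail bound of the kind studied in [16, 24]. Lemma 4 uses rounding ideas familiar from scheduling [21]. Lemma 5 uses standard step-function compression [22], and §4.3 uses the Lagrangian relaxation of weakly coupled programs [23].

## 6 Conclusion and Discussion

Under Independent Components, a small menu of subnetworks can imitate every adaptive plan. For queries with enough expected neighbors, this gives near-optimal precision and recall at any budget.

Several questions remain. For very rare neighbors, our algorithm is quasi-polynomial when $s$ is bounded and is not efficient when $s$ is large. A smaller menu for the covering problem of Lemma 3 would improve both cases. It is also open how to handle correlated components, and laws that must be learned during the query.

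## A Appendix

### A.1 Proof of Lemma 1

Assume $\phi(t)>0$, as the claim is otherwise trivial. If $\sigma$ was never doubled, the values of $S$ are more than $4L^8$ apart. Let $t^+$ be the least value of $S$ that is at least $t$, and replace $t$ by $t^+-4L^8$.

Otherwise $H/4<h(1)\le H$, because $h(\sigma/2)\le4h(\sigma)$. Let $Z^*$ be an independent copy of $Z$, and put
$$d_k=\min(1,|Z_k-Z_k^*|),\qquad X=\sum_kd_k^2.$$
Since $0$ is a median, $\Pr[|Z_k-Z_k^*|\ge x]\ge\frac12\Pr[|Z_k|\ge x]$. With the triangle inequality, this gives $H/8\le\mathbb EX\le4H$. By Chernoff's bound, $X\in[H/16,8H]$ except with negligible probability.

Condition on the unordered pairs $\{Z_k,Z_k^*\}$, with $X$ in this range. Independent fair signs $\chi_k$ now decide whether $Z_k$ is the larger ($+1$) or the smaller ($-1$) member of its pair.

Let $\vartheta=L^{-15}$. Change each sign $-1$ to $+1$ with probability $\vartheta d_k$, and call the new signs $\hat\chi_k$ and the new sum $\hat S$. A changed sign adds at least $d_k$ to the sum. The total of the $d_k$ over changed signs has mean $\vartheta X/2\ge L^9/32$. So $\hat S\ge S+4L^8$ except with negligible probability.

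The log-likelihood ratio of the new signs against fair signs is
$$\sum_k\ln(1+\vartheta d_k\hat\chi_k)\le\vartheta\sum_kd_k\hat\chi_k.$$
The right side has mean $\vartheta^2X\le8L^{-6}$. By Hoeffding's inequality, it exceeds $L^{-2}$ with probability $e^{-\Omega(L^2)}$. Hence, given the pairs,
$$\Pr[S\ge t+4L^8]\gtrsim\Pr[\hat S\ge t+4L^8]\gtrsim\Pr[S\ge t].$$
Averaging over the pairs finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $\Lambda$ have density $e^{-|x|}/2$, and put $g(x)=\Pr[x+\Lambda\ge t+L]$. Then
$$\mathbb Eg(S)\ge\phi(t+2L)-\omega,\qquad\mathbb Eg(\tilde S)\le\Pr[\tilde S\ge t]+\omega.$$
It suffices to show $\mathbb Eg(\tilde S)\gtrsim\mathbb Eg(S)$. For every $k\in[K]$, define
$$D_k(x)=\int\big(g(x+z)-g(x+\lfloor z\rfloor)\big)\,d\nu_k(z),\qquad G_k(x)=\int g(x+\lfloor z\rfloor)\,d\nu_k(z).$$
Both are nonnegative combinations of translates of the density of $\Lambda$. So both change by a factor of at most $e^2$ when $x$ moves by at most $2$.

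We claim that for every $x$ and every set $E$ with $|E|\le J$,
$$\sum_{k\in Q}D_k(x)\le\beta\sum_{k\notin E}G_k(x)+\omega. \tag{6}$$
Fix $\Lambda$ and put $\theta=t+L-x-\Lambda$. The left side then counts the jumps with $\lfloor z\rfloor<\theta\le z$. If there are any, they lie in one open cell $(z_{i+1},z_i)$ with $\theta\le z_i$. By (1), their mass is at most $\beta R(z_i)+\omega$. Moreover, $R(z_i)\le\sum_{k\notin E}\nu_k([z_i,\infty))$, and every $z\ge z_i$ has $\lfloor z\rfloor\ge\theta$. Averaging over $\Lambda$ gives (6).

Now round each component of $Q$ independently with probability $\rho$. Let $S^\rho$ be the resulting sum, let $S^\rho_{-k}$ omit component $k$, and put $f(\rho)=\mathbb Eg(S^\rho)$. Then
$$-f'(\rho)=\sum_{k\in Q}\mathbb ED_k(S^\rho_{-k})\le2e^2\sum_{k\in Q}\mathbb ED_k(S^\rho).$$
The inequality holds because, independently of $S^\rho_{-k}$, component $k$ does not jump with probability at least $1/2$. In that case $|S^\rho-S^\rho_{-k}|\le2$.

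Let $\mathcal J$ be the set of components that jump. If $|\mathcal J|\le J$, apply (6) with $E=\mathcal J$. Otherwise use $\sum_kD_k\le H$, which contributes a negligible amount. Next,
$$\mathbb E[G_k(S^\rho);\,k\notin\mathcal J]\le e^2\,\mathbb EG_k(S^\rho_{-k})\le e^2\,\mathbb E[g(S^\rho);\,k\in\mathcal J].$$
By Chernoff's bound, $\mathbb E[\,|\mathcal J|;\,|\mathcal J|>J\,]$ is negligible. Summing over $k$, we obtain, up to negligible terms,
$$-f'(\rho)\le2e^4\beta\,\mathbb E\big[\,|\mathcal J|\,g(S^\rho)\big]\le2e^4\beta Jf(\rho)\le O(L^{-2})f(0).$$
Integrating over $\rho\in[0,1]$ gives $f(1)\gtrsim f(0)$. ∎

### A.3 Proof of Lemma 4

We obtain the cost factor $1+O(\epsilon)$, which suffices after rescaling $\epsilon$.

Round costs up to powers of $1+\epsilon$. Group the components by cost, and sort each group by decreasing variance. Treat the $i$-th request from a group as a request for its $i$-th member. This preserves $c(A)$ and does not decrease $v(A)$.

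A request belongs to *phase* $j$ if $c(A)\in(2^{j-1},2^j]$ just after it. It is *small* if it costs at most $\epsilon2^j$, and *large* otherwise. Let $C_j$ list the components of cost at most $\epsilon2^j$ by decreasing ratio $v_k/c_k$. Cut $C_j$ into consecutive blocks of cost in $[\epsilon2^j,2\epsilon2^j]$, where the last may be cheaper.

**The rule.** On a large request, buy that component. On a small request of cost $c$, distribute $c$ units of credit over the members of $C_j$ that were not large requests. Go in list order, and fill each member up to its cost. Then buy all blocks of $C_j$ up to the last one credited in this phase.

There is always room for the credit, because all small requests so far are eligible. A credited component is too cheap to become a large request later.

**Variance.** For every $\rho$, the credit on components of ratio at least $\rho$ is at least the cost of the small requests of ratio at least $\rho$. This holds by induction. At each step, either all new credit goes to such components, or all eligible ones are full. Integrating over $\rho$, the credited components have at least the variance of the small requests. Hence $v(W)\ge v(A)$.

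**Cost.** Apart from one block per phase, every component bought is a large request or is fully credited. In phase $j$, the excess is at most $\sum_{i\le j}2\epsilon2^i\le8\epsilon\,c(A)$.

**The menu.** Let $X_j$ be the set that the rule names during phase $j$. It contains a prefix of at most $1/\epsilon+1$ blocks. It also contains at most $1/\epsilon$ large requests, each among the first $1/\epsilon$ members of one of $O(\epsilon^{-2})$ groups. So $X_j$ has $(1/\epsilon)^{O(1/\epsilon)}$ possible values. All of them lie in a fixed set $\bar X_j$ of cost $O(\epsilon^{-3})2^j$.

Put $g=\lceil4\log_2(1/\epsilon)\rceil$. On entering phase $j$, also buy $\bar X_i$ for all $i\le j-g$. These sets cost $O(\epsilon)2^j$ in total. Now
$$W=\bigcup_{i\le j-g}\bar X_i\ \cup\ X_{j-g+1}\cup\dots\cup X_j.$$
For each $j$ there are $(1/\epsilon)^{O(g/\epsilon)}$ sets of this form. Together with $\varnothing$, they make up the menu. ∎

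### A.4 Proof of Lemma 5

Let $U$ be the evaluated set, and let $t$ be the threshold minus the evaluated sum. By independence, the optimal further gain $V_{\mathcal M}(t,U)$ is the largest of the following terms, where $U'$ ranges over the members of $\mathcal M$ that strictly contain $U$:
$$0,\qquad(a+b)\Pr\Big[\sum_{k\notin U}Z_k\ge t\Big]-b,\qquad\mathbb E\,V_{\mathcal M}\Big(t-\sum_{k\in U'\setminus U}Z_k,\ U'\Big)-\kappa\,c(U'\setminus U).$$
The probabilities and the values $V_{\mathcal M}$ are nonincreasing in $t$ and lie in $[0,1]$.

Let $\xi'$ be a small constant times $\xi/K^2$. Replace each Gaussian law by a finite rational law whose distribution function differs by at most $\xi'$. This changes the expectation of a monotone $[0,1]$-valued function by at most $\xi'$.

Evaluate the recursion from large $U$ to small, convolving with one component at a time. After each convolution and each maximization, round values down to multiples of $\xi'$. Every rounded function has $O(1/\xi')$ steps, located at sums of at most $K$ support points. So the running time is polynomial.

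Errors add along the recursion, so every term is computed within $O(K\xi')$. This includes $\phi(t)$. The plan that always picks the largest computed term loses $O(K\xi')$ in each of its at most $K+1$ decisions. ∎

### A.5 Proof of Lemma 6

Run a strategy that witnesses attainability. Let $V_x\in[0,1]$ be the optimal further gain from object $x$ in its current state. Evaluating $Z_k(x)$ turns it into some $V'_x$ with
$$V_x\le\mathbb E[V'_x\mid\text{past}]\le V_x+\kappa c_k.$$
The left inequality holds because free information cannot hurt. The right one holds because paying for $Z_k$ is an available option.

Let $\mathcal D$ be the sum of the martingale differences $V'_x-\mathbb E[V'_x\mid\text{past}]$ over the run. By the right inequality,
$$\sum_xV_x^{\mathrm{end}}-\kappa\cdot\text{spent}\le\sum_xV(t_x)+\mathcal D.$$
By the left inequality, each difference has second moment at most $\mathbb E[(V'_x)^2-V_x^2]$. These bounds telescope. Since $V_x^{\mathrm{end}}$ is at most the final conditional probability that $x$ is a neighbor, $\mathbb E\mathcal D^2\le\mu$.

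Given the whole run, the labels are independent. The earnings have conditional mean at most $\sum_xV_x^{\mathrm{end}}$, and their conditional variance has expectation at most $\mu$. So the total gain is at most $\sum_xV(t_x)$ plus a mean-zero variable of variance at most $2\mu$.

By Chebyshev's inequality, each of the following two events has probability below $1/4$: the gain exceeds $\sum_xV(t_x)+\zeta N$, and $|NN|<(1-\zeta)N$. Some outcome therefore avoids both and meets both targets. It has $T'\ge T$ true positives, at most $T'F/T$ false positives, and cost at most $B$.

If $aT\le bF$, then (4) holds because $V\ge0$. Otherwise the gain of that outcome is at least
$$(a-bF/T)\,T'-\kappa B\ \ge\ aT-bF-\kappa B,$$
and (4) follows. ∎
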